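# How far from connectivity can greedy clustering go? A sharp threshold for the $k$-median problem under $\ell_p$ path costs

Claude

*Autonomous unpublished manuscript*

**Abstract**
Wan, Zhang, Guo and Miao proved that adding medians greedily solves the $k$-median problem exactly when the cost of a path is its longest edge. We determine how much of this survives when the longest edge is replaced by the $\ell_p$ norm of the edges, $1\le p<\infty$. Put $\kappa=1/(1-2^{-1/p})$, which is about $p/\ln 2$. The greedy method has a bounded approximation ratio for $k$ medians if and only if $k<\kappa$. In that range its worst-case ratio is at least $(\kappa-1)/(\kappa-k)$. This lower bound is tight within a factor $3$, and also within a factor $1+O(p^{-1/p_0})$ with $p_0=5$, uniformly in $k$. For $p>1$ the lower bounds hold for unweighted points in the Euclidean plane. Nested solutions have no such threshold: a different selection rule is within $13^{1/p}$ of the optimum for all $k$ at once.

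**Keywords** Connectivity · Clustering · $k$-medians · Greedy algorithm · Lower bound

## 1 Introduction

The simplest way to choose $k$ medians is to add them one at a time, each time taking the node that lowers the total cost most. In a general metric this can be arbitrarily bad, even for $k=2$. Wan et al. [1] showed that it is exact under the connectivity cost, where two nodes are as far apart as the longest edge on the best path between them. As a consequence, optimal solutions for different $k$ can be chosen to be nested.

These two situations are the ends of a standard family of costs. If a path is measured by the $\ell_p$ norm of its edges, then $p=1$ gives general metrics and $p=\infty$ gives connectivity. Intermediate values of $p$ are used to cluster data that lie on manifolds [2]. The theorem of [1] therefore raises three questions:

1. For which $p$ and $k$ does the greedy method keep any guarantee?
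2. How large is its error when it does?
3. When it fails, is the cause the selection rule or the demand for nested solutions?

Our results are as follows, with $\kappa=1/(1-2^{-1/p})$.

1. The ratio is bounded exactly when $k<\kappa$. For example, for $p=2$ it is bounded for three medians and unbounded for four, even in the plane.
2. For $k<\kappa$, the worst-case ratio is $(1+O(p^{-1/5}))\frac{\kappa-1}{\kappa-k}$. The lower bound comes from a simple example. Most of the work is to show that no data set, of any size, is appreciably worse.
3. The best ratio that a nested sequence can guarantee lies between $2^{1/p}$ and $13^{1/p}$. So the cause is the selection rule.

Section 2 reviews earlier work. Section 3 states and proves the threshold theorems. Section 4 gives the nested algorithm. Section 5 gives numerical values and limitations, and Section 6 concludes.

## 2 Related work

The greedy method is the BUILD phase of the PAM algorithm [3, 4]. Its exactness in [1] rests on the connectivity cost being an ultrametric. Cohen-Addad et al. [5] had obtained nested optimal $k$-medians on hierarchically well-separated trees. Draganov et al. [6] treat all ultrametrics and, given the tree representation, find the solutions for all $k$ in sorting time. None of these exactness results applies at finite $p$.

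For general metrics, Chrobak, Kenyon and Young [7] note that the greedy ratio is $\Omega(n)$. The classical submodular analysis [8] controls the cost saved and gives no ratio for the cost that remains. Hsu and Telgarsky [9] bound the remaining cost, but they use more than $k$ centers and start from an approximate solution. We know of no earlier bounded ratio for the plain greedy method with exactly $k\ge2$ medians at any finite $p$.

A hub surrounded by heavy leaves is a familiar trap for greedy selection; see [10] for greedy $k$-means++. Our lower bound uses this trap. The new point is that the trap gives the exact threshold and the asymptotically exact ratio. In the upper bound, the pairing of repeated clusters with missed clusters resembles the counting in the analysis of $k$-means++ [11]. The rescaling in Lemma 3 is the Collatz–Wielandt method of bounding a spectral radius by a test vector.

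Nested medians were introduced by Mettu and Plaxton [12], who gave a constant ratio and a lower bound tending to $2$. Later work improves the constant [13] or the running time [14, 15]. Those papers concern distances raised to a power at least $1$. Section 4 combines the descent through shrinking balls of [12] with the enlarged balls of Charikar et al. [16] to obtain a ratio that tends to $1$ as $p\to\infty$.

## 3 Clustering theory based on $\ell_p$ connectivity

### 3.1 The cost function and the problem

Let $X$ be a finite data set with weights $w_x>0$. Let $SDM$ be a nonnegative symmetric dissimilarity matrix, viewed as a complete graph with edge lengths $|e|$.

**Definition 1** (Cost function [2]) For $1\le p<\infty$,
$$\mathrm{cost}_p(x,y)=\min_{\text{paths }P\text{ from }x\text{ to }y}\Big(\sum_{e\in P}|e|^p\Big)^{1/p}.$$

As $p\to\infty$ this tends to the cost function of [1]. Throughout the paper,
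$$z=1/p,\qquad d=\mathrm{cost}_p^{\,p}.$$
Thus $d$ is a pseudometric and $\mathrm{cost}_p=d^z$. Our upper bounds use nothing else. In particular, they also hold if the norm is taken along the minimum spanning tree path.

Write $d(x,S)=\min_{s\in S}d(x,s)$, with $d(x,\emptyset)=\infty$, and $S+s=S\cup\{s\}$. The total cost is
$$T\mathrm{cost}(S)=\sum_{x\in X}w_x\,d(x,S)^z,$$
and $OPT_k$ is its minimum over sets of $k$ nodes. The greedy method starts from $S_0=\emptyset$ and sets $S_j=S_{j-1}+s_j$, where $s_j\notin S_{j-1}$ minimizes $T\mathrm{cost}(S_{j-1}+s_j)$.

**Definition 2** (Greedy ratio) $R(k,p)$ is the least $R\in[1,\infty]$ such that $T\mathrm{cost}(S_k)\le R\cdot OPT_k$ for all data sets with at least $k$ nodes and all ways of breaking ties.

Clearly $R(1,p)=1$. We use the abbreviations
$$\varepsilon=2^{z}-1,\qquad \eta=(k-1)\varepsilon,\qquad \kappa=1+\frac1\varepsilon=\frac1{1-2^{-1/p}}.$$
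Then $1-\eta=\varepsilon(\kappa-k)=(\kappa-k)/(\kappa-1)$, so $k<\kappa$ means $\eta<1$. Also $z\ln2\le\varepsilon\le z$.

### 3.2 The lower bound

**Theorem 1** *Let $1\le p<\infty$ and $k\ge2$. If $k\ge\kappa$, then $R(k,p)=\infty$. If $k<\kappa$, then*
$$R(k,p)\ge\frac{\kappa-1}{\kappa-k}.$$
*For $p>1$, both statements hold already for unweighted point sets in the Euclidean plane, however ties are broken.* ***(see Proof 1)***

### 3.3 The lower bound is sharp

**Theorem 2** *Let $1\le p<\infty$ and $2\le k<\kappa$. Then*
$$R(k,p)\le(1+2\eta)\,\frac{\kappa-1}{\kappa-k}.$$
***(see Proof 2)***

So $\kappa$ is the exact threshold. Below it, the relative error $R(k,p)-1$ lies between $\eta/(1-\eta)$ and $3\eta/(1-\eta)$. For large $p$, the factor $1+2\eta$ can be replaced by one that tends to $1$.

**Theorem 3** *There is an absolute constant $C$ such that, for all $1\le p<\infty$ and $2\le k<\kappa$,*
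$$R(k,p)\le\big(1+Cp^{-1/5}\big)\,\frac{\kappa-1}{\kappa-k}.$$
***(see Proof 3)***

In particular, if $p\to\infty$ and $k/p\to\tau<1/\ln2$, then $R(k,p)\to1/(1-\tau\ln2)$.

### 3.4 Relevant proof

#### 3.4.1 Proof 1 – Theorem 1

Fix $\omega>\max\{0,1-\eta\}$. It suffices to give data sets whose ratio is at least $1/\omega-o(1)$.

**The star.** Take a hub of weight $\omega$ and $k$ leaves of weight $1$. Hub–leaf edges have length $1$ and leaf–leaf edges have length $2$. The corresponding costs are $1$ and $2^z$.

As a single median, the hub has total cost $k$. A leaf has total cost
$$\omega+(k-1)2^z=\omega+k-1+\eta>k.$$
So $s_1$ is the hub. Then $S_k$ misses a leaf, and $T\mathrm{cost}(S_k)\ge1$. Choosing the $k$ leaves costs $\omega$.

**The plane, for $p>1$.** Replace the hub by $\lceil\omega N\rceil$ equally spaced points on the segment from $(2,0)$ to $(2k,0)$. Replace leaf $i$ by a blob of $N$ distinct points within $N^{-2}$ of $(2i,1)$. All weights are $1$. As $N\to\infty$, the costs converge uniformly to those of the star:

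- Inside the segment they are $O(N^{1/p-1})$, and inside a blob they are $O(N^{-2})$.
- Between a blob and the segment they tend to $1$. Every edge leaving a blob has length at least $1-o(1)$, and one edge of length $1+o(1)$ reaches the segment.
- Between two blobs they tend to $2^z$. The route through the segment achieves this. Any route contains two blob–segment edges, or one edge of length at least $2-o(1)$.

Hence, for large $N$, the first median lies on the segment and some blob receives no median. This gives $T\mathrm{cost}(S_k)\ge(1-o(1))N$. One median in each blob costs $(\omega+o(1))N$. □

#### 3.4.2 Proof 2 – Theorem 2

The proof has two steps:

1. Bound the final error by how much each greedy median adds to a *single* optimal median (Lemma 2).
2. Compare this with how much it adds to *all* the optimal medians (Lemma 3).

We first record an inequality for $\psi(t)=(1+t)^z-1$. Note that $\psi(1)=\varepsilon$, and put $\sigma=\psi'(1)/\psi(1)$.

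**Lemma 1** *We have $\frac12\le\sigma\le1$ and $\psi(t)\le\varepsilon t^\sigma$ for all $t>0$. If $p\ge2$, then also*
$$\psi(t)\le3\varepsilon\,t^\sigma\min\{t,1/t\}^{1/7}.\tag{1}$$

*Proof of Lemma 1* We have
$$\frac{\psi(t)}{t\psi'(t)}=\int_0^1\Big(\frac{1+t}{1+ut}\Big)^{1-z}du,$$
which is nondecreasing in $t$. So $\ln\psi$ is concave as a function of $\ln t$, and it lies below its tangent at $t=1$. That is, $\psi(t)\le\varepsilon t^\sigma$. At $t=1$ the integral equals $1/\sigma$ and lies in $[1,2\ln2]$.

If $z\le\frac12$, the integral at $t=1$ is at least $4-2\sqrt2$, so $\frac9{14}\le\sigma\le\frac67$. Moreover
$$\psi(t)=z\int_0^t(1+u)^{z-1}du\le z\min\{t,2\sqrt t\}.$$
Since $2z\le3\varepsilon$, this gives (1). □

Fix an optimal set $O$ of $k$ medians and write $OPT=OPT_k$. For nonempty $S$, let
$$G(o\mid S)=T\mathrm{cost}(S)-T\mathrm{cost}(S+o).$$
This gain does not increase when $S$ grows. Hence the gain of a set is at most the sum of the gains of its members.

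From now on, a *step* is an index $j\in\{1,\dots,k-1\}$. For a step $j$ and $o\in O$, define
$$h_j(o)=T\mathrm{cost}(S_{j-1}+o)-T\mathrm{cost}(S_j+o),\qquad b_j=T\mathrm{cost}(S_{j-1}\cup O)-T\mathrm{cost}(S_j\cup O).$$
The greedy choice gives $T\mathrm{cost}(S_j)\le T\mathrm{cost}(S_{j-1}+o)$, which is the same as
$$G(o\mid S_j)\le h_j(o).\tag{2}$$
With $T_0=T\mathrm{cost}(S_{k-1}\cup O)$, the $b_j$ telescope:
$$T_0+\sum_j b_j=OPT.\tag{3}$$

**Lemma 2** $\;T\mathrm{cost}(S_k)\le T_0+\sum_j\min_{o\in O}h_j(o)$.

*Proof of Lemma 2* Assign each step $j$ to a member of $O$ that minimizes $h_j$. Call a step a *repeat* if an earlier step was assigned to the same member. For $j\ge2$ let $g_j=G(s_j\mid S_{j-1})$. The definitions give
$$G(o\mid S_j)+g_j=G(o\mid S_{j-1})+h_j(o).$$

Suppose the steps $j_1<\dots<j_t$ are assigned to $o$. Apply (2) at $j_1$, the identity at $j_2,\dots,j_t$, and monotonicity of the gain at all other steps. This yields
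$$G(o\mid S_{k-1})+\sum_{i=2}^t g_{j_i}\le\sum_{i=1}^t h_{j_i}(o).\tag{4}$$

There are $k-1$ steps and $k$ members of $O$, so the unassigned members outnumber the repeats by one. Set aside one unassigned member $\bar o$, and match the others with the repeats. If $o$ is matched with $j$, then $G(o\mid S_{k-1})\le G(o\mid S_{j-1})\le g_j$ by the greedy choice. Summing (4) therefore gives
$$\sum_{o\ne\bar o}G(o\mid S_{k-1})\le\sum_j\min_o h_j(o).$$
Finally, $T\mathrm{cost}(S_k)\le T\mathrm{cost}(S_{k-1}+\bar o)\le T_0+\sum_{o\ne\bar o}G(o\mid S_{k-1})$. □

**Notice:** Lemma 2 holds for any cost function. Under an ultrametric, the member of $O$ nearest to $s_j$ has $h_j(o)=b_j$. So Lemma 2 and (3) recover the exactness theorem of [1].

**Notation for one step.** For each node $x$, let $o_x$ be a nearest member of $O$ and let $\alpha_x=d(x,o_x)$. Fix a step $j$; we drop the index $j$ when it is clear. Put
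$$r_o=d(s_j,o),\qquad r=\min_{o\in O}r_o.$$
If $r=0$, then $\min_oh(o)=0$, and we set $K=E=0$ and $A=\emptyset$. Otherwise define
$$K(o)=(r/r_o)^\sigma h(o),\qquad K=\max_oK(o).$$
In both cases $\min_oh(o)\le K$.

Assume $r>0$. For a node $x$ put
$$D=d(x,S_{j-1}),\qquad \gamma=d(x,s_j),\qquad m=\max\{\alpha_x,\gamma\},\qquad a=\alpha_x/m.$$
The triangle inequality gives $r\le r_{o_x}\le(1+a)m\le2m$; in particular $m>0$. Let $A$ be the set of nodes with $m<D$. For $x\in A$ and $o\in O$, define
$$\theta(x,o)=\frac1{1+a}\min\left\{\Big(\frac Dm\Big)^z-1,\ \Big(\frac r{r_o}\Big)^\sigma\psi\Big(\frac{\min\{r_o,d(o,o_x)\}}m\Big)\right\}.$$
Note that $\theta(x,o_x)=0$. By Lemma 1,
$$\theta(x,o)\le\frac{(r/r_o)^\sigma\,\psi(r_o/m)}{1+a}\le\frac{\varepsilon\,(r/m)^\sigma}{1+a}\le\varepsilon\Big(\frac r{r_{o_x}}\Big)^\sigma\le\varepsilon.\tag{5}$$
Put $\theta(x)=\max_o\theta(x,o)$, and
$$E(o)=2\sum_{x\in A}w_x\alpha_x^z\,\theta(x,o),\qquad E=2\sum_{x\in A}w_x\alpha_x^z\,\theta(x).$$

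Say that $o'\ne o$ is *damped for $o$* if $\theta(x,o)\le\frac\varepsilon2(r/r_{o'})^\sigma$ for all $x\in A$ with $o_x=o'$. Let $c(o,o')=\frac12$ in that case, and $c(o,o')=1$ otherwise. Damping is needed only in Proof 3.

**Lemma 3** *In a step with $r>0$, every $o\in O$ satisfies*
$$K(o)\le b+E(o)+\varepsilon\sum_{o'\ne o}c(o,o')\,K(o').$$

*Proof of Lemma 3* Write $[u]_+=\max\{u,0\}$. Per unit of weight, a node $x$ contributes $[\min\{D,d(x,o)\}^z-\gamma^z]_+$ to $h(o)$. It contributes $[\min\{D,\alpha_x\}^z-\gamma^z]_+$ to $b$. Since $d(x,o)\ge\alpha_x$, subtraction gives
$$h(o)-b=\sum_{x\in A}w_x\big[\min\{D,d(x,o)\}^z-m^z\big]_+.$$

Going through $s_j$ or through $o_x$ shows that $d(x,o)\le m+\min\{r_o,d(o,o_x)\}$. Multiplying by $(r/r_o)^\sigma\le1$, we obtain
$$K(o)\le b+\sum_{x\in A}w_x(1+a)m^z\,\theta(x,o).$$
Since $a\le a^z$, we have $(1+a)m^z\le(m^z-\alpha_x^z)+2\alpha_x^z$. The terms $2\alpha_x^z$ contribute $E(o)$.

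For $x\in A$ we have $d(x,S_j)=\gamma$. So $m^z-\alpha_x^z=[\gamma^z-\alpha_x^z]_+$ is what $x$ saves when $o_x$ is added to $S_j$. By (2), for each $o'\in O$,
$$\sum_{x\in A,\ o_x=o'}w_x(m^z-\alpha_x^z)\le G(o'\mid S_j)\le h(o').$$
For these nodes $\theta(x,o)=0$ if $o'=o$. Otherwise $\theta(x,o)\le\varepsilon\,c(o,o')(r/r_{o'})^\sigma$, by (5) and the definition of damping. Summing over $o'$ proves the lemma. □

*Proof of Theorem 2* Apply Lemma 3 to a member that attains $K$. It gives $K\le b+E+\eta K$. So every step satisfies
$$(1-\eta)K_j\le b_j+E_j.\tag{6}$$
By Lemma 2 and (3),
$$(1-\eta)\,T\mathrm{cost}(S_k)\le T_0+(1-\eta)\sum_jK_j\le OPT+\sum_jE_j.\tag{7}$$
By (5), $E_j\le2\varepsilon\,OPT$. Hence $\sum_jE_j\le2\eta\,OPT$. □

We will also use the consequence
$$(1-\eta)\sum_jK_j\le\sum_j(b_j+E_j)\le3\,OPT.\tag{8}$$

#### 3.4.3 Proof 3 – Theorem 3

The bound $E_j\le2\varepsilon\,OPT$ lets every node contribute fully in every step. However, a node can contribute only when the medians move closer to it. Write $m_j(x)$, $D_j(x)$, $\theta_j(x)$, $A_j$ and $r_j$ for the values of $m$, $D$, $\theta(x)$, $A$ and $r$ in step $j$.

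**Lemma 4** *Fix a node $x$. Along the steps with $x\in A_j$, the values $m_j(x)$ decrease. For $0<u\le v$, the sum of $\theta_j(x)$ over those of these steps with $m_j(x)\in[u,v]$ is at most $\varepsilon(1+\log_2(v/u))$.*

*Proof of Lemma 4* For two such steps $j<j'$ we have $m_{j'}<D_{j'}\le d(x,s_j)\le m_j$. Also
$$\theta_j(x)\le\min\{\varepsilon,(D_j/m_j)^z-1\}\le\varepsilon\log_2(D_j/m_j),$$
because $2^{zy}-1\le\varepsilon y$ for $0\le y\le1$. Bound the first term of the sum by $\varepsilon$. The remaining terms telescope. □

We prove two estimates, one useful away from the threshold and one useful near it.

**Lemma 5** *If $2\le k<\kappa$, then $(1-\eta)R(k,p)\le1+26(\kappa-k)^{-1/4}$.*

*Proof of Lemma 5* Let $\delta=(\kappa-k)^{-1/4}$. By Theorem 2 we may assume $\delta\le\frac12$. By (7), it suffices to prove $\sum_jE_j\le26\delta\,OPT$. Put
$$L=\delta^{-1/\sigma}\le\delta^{-2},\qquad X_j=\{x\in A_j:m_j(x)\le Lr_j\},\qquad e_j=\sum_{x\in X_j}w_x\alpha_x^z\le OPT.$$
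Call step $j$ *heavy* if $e_j>\delta\,OPT$ and $\varepsilon e_j>\delta(1-\eta)K_j$. We split $\sum_jE_j$ into three parts.

*Nodes outside $X_j$.* By (5) they have $\theta_j(x)\le\varepsilon\delta$. Over all steps they contribute at most $2\delta\,OPT$.

*Nodes of $X_j$ in steps that are not heavy.* They contribute at most $2\varepsilon e_j$ in step $j$. By (8), the total is at most $2\eta\delta\,OPT+6\delta\,OPT\le8\delta\,OPT$.

*Nodes of $X_j$ in heavy steps.* Put
$$M=\frac4{\delta^2(1-\eta)},\qquad\Lambda=4(L+1)2^M.$$

**Claim.** If $j<j'$ are heavy, $x\in X_j\cap X_{j'}$ and $m_{j'}(x)\le m_j(x)/\Lambda$, then $e_j>2e_{j'}$.

Write $m=m_j(x)$ and $t=m/2^{M+1}$. Let $o\in O$ be nearest to $s_{j'}$. Since $r_{j'}\le2m_{j'}(x)\le2m/\Lambda$, every $y\in X_{j'}$ satisfies
$$\alpha_y\le d(y,o)\le(L+1)r_{j'}\le t.$$
In particular $\alpha_x<m$, so $m=d(x,s_j)=d(x,S_j)$. Hence every $y\in X_{j'}$ has $d(y,S_j)\ge m-2t\ge2^Mt$. By (2) and Bernoulli's inequality,
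$$h_j(o)\ge G(o\mid S_j)\ge\sum_{y\in X_{j'}}w_y\,t^z(2^{zM}-1)\ge M\varepsilon\,e_{j'}.$$
Also $d(s_j,o)\le m+t\le2Lr_j$. Therefore $K_j\ge(2L)^{-\sigma}h_j(o)\ge\frac\delta2M\varepsilon e_{j'}$. As step $j$ is heavy, $e_j>\delta(1-\eta)K_j/\varepsilon\ge2e_{j'}$. This proves the claim.

Now fix $x$ and list the heavy steps with $x\in X_j$ in order. Cut the list into blocks. A new block starts when $m_j(x)$ has dropped by a factor of at least $\Lambda$ since the first step of the current block.

By the claim, $e_j$ more than halves from the start of one block to the start of the next. It stays in $(\delta\,OPT,OPT]$, so there are at most $1+\log_2(1/\delta)\le1/\delta$ blocks. By Lemma 4, the sum of $\theta_j(x)$ over one block is at most
$$\varepsilon(1+\log_2\Lambda)\le\varepsilon\big(M+4+2\log_2(1/\delta)\big)\le2M\varepsilon=8\delta^2.$$
Here we used $M\ge4/\delta^2$ and $1-\eta=\varepsilon\delta^{-4}$. So the third part is at most $16\delta\,OPT$.

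The three parts add up to at most $26\delta\,OPT$. □

**Lemma 6** *If $p\ge2$ and $2\le k<\kappa$, then $(1-\eta)R(k,p)\le1+48(1-\eta)+O(\varepsilon\log k)$, with an absolute implied constant.*

*Proof of Lemma 6* We show that the large factor $1/(1-\eta)$ in (6) is needed at only one distance scale. Among the subsets of $O$ with more than $k/2$ members, let $B$ have the smallest $d$-diameter, and call that diameter $\Gamma$. For every $o\in O$ we have $|B\setminus\{o\}|\ge(k-1)/2$. Put $Q=6^7$.

Fix a step with $r>0$, and let $o^*$ attain $K$. By Lemma 1 and (5), a node $x\in A$ with $o_x=o'$ satisfies $\theta(x,o)\le\frac\varepsilon2(r/r_{o'})^\sigma$ under any one of these conditions:

- (a) $d(o,o')\le r_o/4$;
- (b) $r_o/m\notin(1/Q,Q)$;
- (c) $m\ge4r_{o'}$.

If at least $(k-1)/2$ members are damped for $o$, then Lemma 3 and $\eta<1$ give
$$K(o)\le b+E+\tfrac34K.\tag{9}$$

*Case 1: $r_o\ge4\Gamma$ for all $o\in B$.* By (a), the members of $B$ are damped for one another, so (9) holds for all $o\in B$. They account for at least half of the terms when Lemma 3 is applied to $o^*$. Hence $K\le2(b+E)+\frac78K$.

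*Case 2: $r_{o^*}\le\Gamma/(4Q)$.* By the choice of $B$, at most $k/2$ members have $r_{o'}<\Gamma/2$, and $o^*$ is one of them. For every other member $o'$, the nodes with $o_x=o'$ have $m\ge r_{o'}/2\ge Qr_{o^*}$. By (b), inequality (9) holds for $o^*$.

*Case 3: Case 1 fails and $r_{o^*}\ge20Q\Gamma$.* Every $o'\in B$ now has $r_{o'}<5\Gamma$. A node of $A$ with $o_x\in B$ satisfies (c) if $m\ge20\Gamma$, and otherwise satisfies (b) for $o=o^*$. Again (9) holds for $o^*$.

In all three cases $K\le16(b+E)$. By (8), these steps contribute at most $48\,OPT$ to $\sum_jK_j$.

Call the remaining steps with $r>0$ *critical*. In a critical step, $\Gamma/(4Q)<r_{o^*}<20Q\Gamma$, and Lemma 3 gives $(1-\eta)K\le b+E(o^*)$.

Fix $x$ and let $H=20Qk^7$. Consider the critical steps with $x\in A$.

- If $m\notin[\Gamma/H,H\Gamma]$, then $\min\{r_{o^*}/m,\,m/r_{o^*}\}\le k^{-7}$. By (1) and (5), $\theta(x,o^*)\le3\varepsilon/k$.
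- By Lemma 4, the steps with $m\in[\Gamma/H,H\Gamma]$ contribute at most $\varepsilon(1+2\log_2H)$ to the sum of $\theta(x,o^*)$.

So the sum of $E(o^*)$ over the critical steps is $O(\varepsilon\log k)\,OPT$. The first inequality of (7), together with (3), now gives the lemma. □

*Proof of Theorem 3* For $p<2$, Theorem 2 suffices. Let $p\ge2$. If $\kappa-k\ge p^{4/5}$, apply Lemma 5. Otherwise $1-\eta=\varepsilon(\kappa-k)\le p^{-1/5}$. Since $k<1+p/\ln2$, we also have $\varepsilon\log k=O(p^{-1/5})$. Apply Lemma 6. □

## 4 Clustering algorithm

### 4.1 Nested medians for every $k$

The second conclusion of [1] is that one ordering of the nodes serves all values of $k$. This conclusion degrades gradually.

**Theorem 4** *For $1\le p<\infty$, Algorithm 1 orders the nodes of any data set so that, for every $k$, the first $k$ nodes have total cost at most $13^{1/p}\,OPT_k$. No rule for ordering the nodes can guarantee a factor below $2^{1/p}$.* ***(see Proof 4)***

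Let $\rho_0$ be the $d$-diameter of $X$, which we may assume is positive, and let $\rho_l=2^{-l}\rho_0$. Given the current medians $S$, define
$$V(y,\rho)=\sum_xw_x\big[\min\{\rho,\,d(x,S)/13\}^z-d(x,y)^z\big]_+.$$

**Algorithm 1** Selection by descent. Start with $S=\emptyset$ and repeat until $S=X$.

**Step 1** (Starting): Choose any node $y_0$.

**Step 2** (Descending): For $l=0,1,\dots$, let $y_{l+1}$ maximize $V(\cdot,\rho_{l+1})$ among the nodes within $d$-distance $2\rho_l$ of $y_l$. Keep $y_l$ if it is a maximizer. Once $2\rho_l$ is below the smallest positive distance, the sequence is constant. Call its final value $s$.

**Step 3** (Adding): Add $s$ to $S$. If $s$ is already in $S$, add any unused node.

Each level of a descent takes $O(n^2)$ operations, where $n=|X|$. The number of levels is logarithmic in the ratio of the largest to the smallest positive value of $d$.

### 4.2 Proof 4 – Theorem 4

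For $S,T\subseteq X$, not both empty, put
$$\Psi(S,T)=\sum_xw_x\min\{d(x,S)/13,\ d(x,T)\}^z.$$

**Lemma 7** *Let $s$ be the result of a descent for $S$. Every nonempty $T\subseteq X$ has a member $o$ with $\Psi(S+s,T\setminus\{o\})\le\Psi(S,T)$.*

*Proof of Lemma 7* Call $x$ *uncovered at level $t$* if $d(x,S)>13t$ and $d(x,T)>t$. Then $\Psi$ is the integral of the uncovered weight against the measure $\mu(dt)=zt^{z-1}dt$. Let
$$U(y,t)=\{x:d(x,y)\le t,\ d(x,S)>13t\},$$
so that $V(y,\rho)=\int_0^\rho w(U(y,t))\,\mu(dt)$. Note that $d(y_l,s)\le4\rho_l$.

If $d(s,T)=0$, take $o\in T$ with $d(o,s)=0$. Otherwise let $l$ be the largest index with $d(y_l,T)\le2\rho_l$, and take $o\in T$ with $d(y_l,o)\le2\rho_l$. We compare the loss and the gain from the exchange.

*Loss.* We have $d(o,s)\le12\rho_{l+1}$, so no node becomes uncovered at a level $t\ge\rho_{l+1}$. At lower levels only nodes of $U(o,t)$ can become uncovered. The loss is therefore at most $V(o,\rho_{l+1})\le V(y_{l+1},\rho_{l+1})$.

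*Gain.* Let $i>l$, $t\in[\rho_{i+1},\rho_i]$ and $x\in U(y_i,t)$. Then $d(x,T)>2\rho_i-t\ge t$, so $x$ was uncovered. It is now covered, because $d(x,s)\le t+4\rho_i\le9t$. So the gain is at least
$$\sum_{i>l}\big(V(y_i,\rho_i)-V(y_i,\rho_{i+1})\big)\ge\sum_{i>l}\big(V(y_i,\rho_i)-V(y_{i+1},\rho_{i+1})\big)=V(y_{l+1},\rho_{l+1}).$$
Thus the gain is at least the loss. □

*Proof of Theorem 4* Let $O$ be an optimal set of $k$ medians and let $P_k$ be the set of the first $k$ chosen nodes. Apply Lemma 7 $k$ times, starting from $(\emptyset,O)$. Adding an unused node in Step 3 cannot increase $\Psi$. We obtain
$$13^{-z}\,T\mathrm{cost}(P_k)=\Psi(P_k,\emptyset)\le\Psi(\emptyset,O)=OPT_k.$$

The lower bound is the analogue of the one in [12]. Take the star of Proof 1 with $N$ leaves and hub weight $\omega$. An ordering that starts at the hub has ratio at least $1/\omega$ for $k=N$. One that starts at a leaf has ratio at least $2^z(N-1)/N$ for $k=1$. Let $N\to\infty$ and $\omega\to0$. □

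## 5 Examples and analysis

### 5.1 Values of the threshold

Table 1 evaluates Theorems 1 and 2. The intervals are rounded outwards.

**Table 1** Range in which the greedy method has a bounded ratio

| $p$ | $\kappa$ | Largest $k$ with bounded ratio | $R(2,p)$ |
|---|---|---|---|
| 1 | 2 | 1 | $\infty$ |
| 2 | 3.41 | 3 | $[1.70,\ 3.13]$ |
| 4 | 6.29 | 6 | $[1.23,\ 1.71]$ |
| 10 | 14.93 | 14 | $[1.07,\ 1.24]$ |
| 100 | 144.77 | 144 | $[1.007,\ 1.022]$ |
| $\infty$ (by [1]) | $\infty$ | every $k$ | $1$ |

### 5.2 Weakness analysis

The upper bounds need $\mathrm{cost}_p^{\,p}$ to satisfy the triangle inequality. Being close to an ultrametric is not enough. For $0<\delta,\omega<1$, place nodes of weights $1,\omega,1$ at $-\delta,0,1$ on a line, with ordinary distance as the cost. This cost is within a factor $1+\delta$ of an ultrametric. For $k=2$ the greedy method picks $0$ and then $1$, and pays $\delta$. The optimum pays $\omega\delta$. So the ratio is unbounded, however small $\delta$ is.

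The threshold is exact for every $p$, but the ratio below it is determined only up to the factors in Theorems 2 and 3. We do not know whether $R(k,p)=(\kappa-1)/(\kappa-k)$ holds exactly. The best nested ratio is likewise determined only as $1+\Theta(1/p)$.

## 6 Conclusion

Under $\ell_p$ path costs, the greedy method has a bounded ratio exactly for $k<1/(1-2^{-1/p})$. The connectivity cost of [1] is therefore the only member of this family for which the method has a guarantee for every $k$. Below the threshold, a thin line of points with $k$ blobs beside it is an asymptotically worst data set as $p\to\infty$. Beyond the threshold, nested solutions within $1+O(1/p)$ of the optimum still exist, but they require a different selection rule.
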